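\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\usepackage{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{Certified Data Removal in Unmodified Greedy Regression Trees\\ in Square-Root Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A request to erase a data point also concerns the models that were fitted to it. For greedy decision trees, the known exact update methods may take as long as retraining, and the methods with proven fast updates change the learner or only approximate its output. We show that the ordinary CART regression tree can be updated exactly in sublinear time. Our algorithm, \textsc{UnlearnCART}, always returns the tree that retraining would return. Let the $n$ feature vectors be arbitrary, and let the responses be an arbitrary signal of range $R$ plus Gaussian noise of standard deviation $\sigma$. Then removing or inserting a random point takes expected time $(1+R/\sigma)\sqrt n$, up to factors polynomial in the depth, the number of variables and $\log n$. The splits need not be balanced. A lower bound on the number of nodes that change matches the dependence on $n$ and $\sigma$ up to logarithmic factors.
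\end{abstract}

\section{Introduction}
Where the law grants a right to erasure, the owner of a trained model needs a way to take single records out of it. The strongest guarantee is that the updated model equals the one trained without the record. For greedy decision trees \cite{cart} this is difficult, because one point can overturn a split near the root and with it everything below.

Exact updates of greedy trees go back to Utgoff \cite{utgoff89,utgoff97} and were taken up in databases \cite{boat} and in machine unlearning \cite{dare}. These methods check the stored splits and rebuild where a check fails. Their speed-up over retraining rests on experiments, since no bound on the frequency of expensive rebuilds is given. Other methods use more strongly randomized learners \cite{hedgecut,dynfrs,hara}, much as quantization is used for other models \cite{ginart,tavory}. The best general runtime guarantees give up exactness. Bressan, Damay and Sozio \cite{bds} keep every Gini gain within an additive $\delta$ of the optimum in amortized time $\mathcal O(d\log^3 n/\delta^2)$ for $d$ variables. Bressan and Sozio \cite{bs} obtain worst-case bounds polynomial in $1/\delta$, also for regression. Neighboring thresholds differ in gain by only $\mathcal O(1/n)$, so these bounds say nothing about the exact tree. This leaves open whether the greedy tree itself can be maintained in sublinear time.

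We answer this question for regression trees in a smoothed model \cite{spielman}, which contains nonparametric regression with a bounded signal and Gaussian noise. To our knowledge, this is the first sublinear bound for exact updates of the unmodified learner. We follow the idea that Becker and Liebig \cite{becker} used for sum-product networks. Every node keeps a state, a \emph{revision function} determines what the learner would now do at that node with the same random seed, and only a node whose decision has changed is retrained. To turn this into a runtime bound, we must revise a split without looking at all thresholds, and we must show that large nodes are rarely retrained. The second task is the harder one, because the data in a deep node was selected by splits that depend on the same noise.

\Cref{sec:trees,sec:cr} fix the learner, the removal guarantee and the data model. \Cref{sec:unlearn} presents the algorithm and proves it exact. \Cref{sec:runtime} contains the upper and the lower bound, and \Cref{sec:conclusion} states what remains open. Our contributions are the following:
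\begin{itemize}
\item We present \textsc{UnlearnCART}, which removes or inserts a point and is a $0$-certified removal algorithm on every input.
\item For depth $h$, we prove an expected update time of $\Ot(d^2h^{9/2}(1+R/\sigma)\sqrt n)$. Retraining takes $\Ot(dhn)$.
\item We obtain all $n$ exact leave-one-out predictions in time proportional to $n^{3/2}$ instead of $n^2$, up to the same factors.
\item We prove that a random removal can change $\Omega(\min\{n,\sqrt n/\sigma\}/\log^7n)$ nodes in expectation, already for $R\le4$ and $d,h=\mathcal O(\log n)$.
\end{itemize}
We count operations on real numbers, and $\Ot$ hides factors polynomial in $\log(dn)$.

\section{Regression Trees}\label{sec:trees}
A dataset $Q$ is defined over a set $V$ of $d$ variables. Each point $x\in Q$ has real values $v(x)$, $v\in V$, and a response $y_x$. Different points may have the same values. We view the responses as a vector $y\in\mathbb R^Q$ and write $\one_S$ for the indicator vector of $S\subseteq Q$.

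\begin{definition}[Split and Score]
Let $X\subseteq Q$ have $m$ points. A \textbf{split} of $X$ is a nonempty proper subset $S\subset X$. With $k=|S|$, let
\[
g(k)=\sqrt{\frac{k(m-k)}{m}},\qquad u_S=\frac{\one_S-\frac km\one_X}{g(k)}.
\]
The \textbf{score} of $S$ is $\ip{y}{u_S}$.
\end{definition}

The vector $u_S$ has Euclidean length $1$, its entries sum to $0$, and $u_{X\setminus S}=-u_S$. The score is $g(k)$ times the difference between the mean responses of $S$ and $X\setminus S$. Its square is the decrease in squared error, which is the criterion of CART \cite{cart}.

A \emph{test} has the form $v\le\theta$ or $v>\theta$, where $\theta$ is the midpoint of two consecutive distinct values of $v$ on $X$. It induces the split formed by the points that pass it. Every node has an address $\alpha\in\{+,-\}^*$ and a set $V_\alpha\subseteq V$ of allowed variables, fixed independently of the data. For CART, $V_\alpha=V$. In a random forest \cite{forests}, the random seed determines $V_\alpha$. The \emph{candidates} of a node are the splits induced by tests on $V_\alpha$.

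\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Point set $X$, address $\alpha$; depth limit $h\ge 1$
\IF{$|\alpha|=h$ or all variables in $V_\alpha$ are constant on $X$}
\RETURN a leaf with the mean response of $X$
\ENDIF
\STATE choose a test on $V_\alpha$ whose split $S$ has maximum score
\RETURN a node with this test and children \textsc{LearnCART}$(S,\alpha+)$, \textsc{LearnCART}$(X\setminus S,\alpha-)$
\end{algorithmic}
\caption{\textsc{LearnCART}}\label{alg:learn}
\end{algorithm}

\Cref{alg:learn} states the learner. Ties are broken by variable, then threshold, then direction. We write $T(Q)$ for its output on $Q$ and the empty address. Further stopping rules, such as a minimum size for splitting a node, only cut off parts of $T(Q)$ and can be applied at prediction time.

\section{Certified Removal}\label{sec:cr}
We use the guarantee introduced by Guo et al.

\begin{definition}[$\epsilon$-Certified Removal \cite{guo}]
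An algorithm $\mathcal U$ is \textbf{$\epsilon$-CR} for a learner $\mathcal A$ if, for all datasets $Q$, points $x\in Q$ and sets of models $\mathcal T$, the probabilities $P(\mathcal U(\mathcal A(Q),x)\in\mathcal T)$ and $P(\mathcal A(Q\setminus\{x\})\in\mathcal T)$ are within a factor $e^\epsilon$ of each other.
\end{definition}

Here the model consists of the tests and the leaf values. As in \cite{becker}, the algorithm may keep the remaining training data in auxiliary structures. We make no claim about their memory layout.

Correctness will not need any assumption on the data. The runtime bound needs the following one, and \Cref{th:lower} shows that some assumption is necessary.

\begin{definition}[Smoothed Dataset]\label{def:smooth}
A dataset is \textbf{$(R,\sigma)$-smoothed} if $y=f+\sigma\xi$, where $\sigma>0$ and $\xi$ is a standard Gaussian vector. The values of the variables and the vector $f$ are fixed arbitrarily, subject to $\max_xf_x-\min_xf_x\le R$.
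\end{definition}

By conditioning, the variables and $f$ may also be random, as long as they are independent of $\xi$.

\section{Remove Data from Regression Trees}\label{sec:unlearn}
We first describe the state kept at each node, then the revision function, and then the update algorithm. None of this alters a decision of the learner.

\subsection{Certified Removal Enabled Trees}
Consider a node with $m$ points and sort them by a variable $v$. Call $k\in\{1,\dots,m-1\}$ \emph{valid} if the $k$-th and the $(k+1)$-th value differ, and let $Y_k$ be the sum of the first $k$ responses. For every node, including the leaves, and every $v\in V$, we keep a structure that supports the following operations:
\begin{itemize}
\item insert or delete a point in time $\Ot(1)$,
\item report $m$, the mean response $\bar y$, and the extreme values of $v$ in time $\Ot(1)$,
\item maximize a given affine function of $(k,Y_k)$ over the valid $k$ in a given interval in time $\Ot(1)$,
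\item list the valid $k$ in an interval $I$, with $Y_k$ and the threshold, in time $\Ot(1+|I|)$.
\end{itemize}

This is the dynamic convex hull of Overmars and van Leeuwen \cite{ovl} in relative coordinates, as Tatti \cite{tatti} uses it for ROC curves. The distinct values of $v$ are the leaves of a balanced search tree. Each vertex stores the number of points below it and their response sum. It also stores the upper and the lower \emph{bridge}, which are the hull edges joining the pairs $(k,Y_k)$ of its two subtrees.

An affine function is maximized in a subtree by descending and comparing slopes with the bridges. An endpoint of a bridge is found by descending in one subtree and asking, at each step, whether the other subtree has a point beyond the line through the current bridge. An update only translates the subtrees off its search path. Hence $\mathcal O(\log n)$ vertices have to be recomputed.

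All states together take space $\mathcal O(dhn)$. Training a subtree on $m$ points, with its states, takes time $\Ot(dhm)$.

\subsection{Revising the Choice of Split}
An update changes every score of a node. We therefore need to find the best test without computing most of the scores.

Fix a variable and put $c_k=Y_k-k\bar y$. The two tests at a valid position $k$ have scores $\pm c_k/g(k)$. We cut the real interval $[1,m-1]$ into $\mathcal O(\sqrt m)$ \emph{blocks}. The cut points are $m/2$ and all $j^2$ and $m-j^2$ for integers $j\ge1$ with $j^2\le m/2$. On a block, let $\ell$ be the affine function that agrees with $g$ at both ends. For $m=2$, the only block is a point and $\ell=g$. Since $g$ is concave, $\ell\le g$.

For $\lambda\ge0$, the procedure \textsc{Scan}$(\lambda)$ goes through all variables in $V_\alpha$ and all blocks. It \emph{flags} a block if $|c_k|\ge\lambda\ell(k)$ for some valid $k$ in it. This takes two affine maximizations. It then evaluates all tests in the flagged blocks and returns the best one under the tie-breaking rule of the learner.

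\begin{definition}[Revision Function]
Consider a node with address $\alpha$ whose point set has been updated to $X\neq\emptyset$. If the node has a test, and the points of $X$ that pass it form a split $S$, let $\lambda=\max\{0,\ip y{u_S}\}$. Otherwise let $\lambda=0$. Then
\[
rev=\begin{cases}
\text{leaf},&\text{if $|\alpha|=h$ or all variables in $V_\alpha$ are constant on $X$},\\
\textsc{Scan}(\lambda),&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{theorem}\label{th:rev}
The revision function returns the choice made by \textsc{LearnCART}$(X,\alpha)$.
\end{theorem}
\begin{proof}[Proof of \Cref{th:rev}]
The condition for a leaf is that of the learner. Otherwise, the maximum score is nonnegative, since the candidates are closed under complement. The split $S$, if it exists, is a candidate. Thus the maximum score is at least $\lambda$. Every test that attains it has $|c_k|\ge\lambda g(k)\ge\lambda\ell(k)$ and is therefore evaluated.
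\end{proof}

\subsection{UnlearnCART}
\Cref{alg:unlearn} handles both removal and insertion. The value $\lambda$ is read from the states of the two children. The comparison in line 7 only needs the extreme values of the tested variable in the two children.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Tree with states, point $x$ to be removed or inserted
\STATE follow the stored tests to find the path of $x$
\STATE delete $x$ from, or insert it into, all states on this path
\FORALL{nodes on the path from the root down, with point set $X$ and address $\alpha$}
\STATE compute $rev$
\IF{the node is a leaf and $rev=$ leaf}
\STATE store the new mean response
\ELSIF{the node has a test, and $rev$ is a test inducing the same subset of $X$}
\STATE store $rev$ as the test of the node
\ELSE
\STATE replace the subtree by \textsc{LearnCART}$(X,\alpha)$, build its states, and stop
\ENDIF
\ENDFOR
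\end{algorithmic}
\caption{\textsc{UnlearnCART}}\label{alg:unlearn}
\end{algorithm}

\begin{theorem}\label{th:exact}
Let $|Q|\ge2$ and $x\in Q$. For every seed, \textsc{UnlearnCART} turns $T(Q)$ into $T(Q\setminus\{x\})$ on removal of $x$, and $T(Q\setminus\{x\})$ into $T(Q)$ on insertion of $x$.
\end{theorem}
\begin{proof}[Proof of \Cref{th:exact}]
We use induction on the height of the current subtree. In lines 6 and 10 the result is the output of the learner. In line 8 the stored test is correct by \Cref{th:rev}, and both children have the correct point sets. The child off the path has kept its points and its address, so its subtree is still correct. The induction hypothesis applies to the other child.
\end{proof}

\begin{corollary}\label{cor:cr}
\textsc{UnlearnCART} is $0$-CR for \textsc{LearnCART}.
\end{corollary}
\begin{proof}[Proof of \Cref{cor:cr}]
The two models agree for every seed, so they have the same distribution.
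\end{proof}

\section{Runtime}\label{sec:runtime}
Throughout, $n=|Q|\ge2$, the seed is fixed, and $D=\max_xy_x-\min_xy_x$. If the entries of a vector $w$ sum to $0$, then
\begin{equation}\label{eq:spread}
|\ip yw|\le\tfrac D2\|w\|_1 .
\end{equation}
We first bound the work at a node in terms of its margin. We then show that few points lie in nodes of small margin.

\subsection{Margins}
\begin{definition}[Margin]
The \textbf{margin} of an inner node with chosen split $S$ is
\[
t=\min_{S'\ne S}\frac{\ip y{u_S-u_{S'}}}{\|u_S-u_{S'}\|_1},
\]
where $S'$ ranges over the candidates of the node.
\end{definition}

Thus $S$ remains optimal if every response is changed by at most $t$. Tests that induce the same subset count as one candidate. In a smoothed dataset all margins are positive almost surely, which we assume from now on. By \eqref{eq:spread}, $t\le D/2$.

Two splits $S,S'$ divide $X$ into four \emph{atoms}: $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $X\setminus(S\cup S')$.

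\begin{proposition}\label{prop:geo}
Let $S\ne S'$ be splits of $X$ with sizes $k$ and $k'$, let $m=|X|$, and let $w=u_S-u_{S'}$.
\begin{enumerate}
\item[(a)] $\ip{\one_S-\one_{S'}}{w}\ge\frac12\|w\|_1$.
\item[(b)] $\|w\|_1\ge\min\{|k-k'|,\kappa\}/(4\sqrt\kappa)$, where $\kappa=\min\{k',m-k'\}$.
\item[(c)] Let $x$ lie in an atom with $p\ge2$ points. Let $\tilde w$ be defined like $w$ after deleting $x$ from $X$, $S$ and $S'$. Then $\|w-\tilde w\|_1\le\frac7p\|w\|_1$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of \Cref{prop:geo}]
Put $l=m-k$ and $l'=m-k'$. The vector $u_S$ equals $a>0$ on $S$ and $-b<0$ on $X\setminus S$, where
\[
a^2=\frac{l}{km}=\frac1k-\frac1m,\qquad b^2=\frac k{lm}=\frac1l-\frac1m .
\]
Define $a',b'$ for $S'$ in the same way. On the four atoms, in the order above, $w$ takes the values
\begin{equation}\label{eq:values}
a-a'=\frac{k'-k}{kk'(a+a')},\qquad a+b',\qquad-(a'+b),\qquad b'-b=\frac{k'-k}{ll'(b+b')}.
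\end{equation}

\textbf{Part (a).} The left-hand side is the sum of $|w_x|$ over $S\triangle S'$. By \eqref{eq:values}, no two entries outside $S\triangle S'$ have opposite signs. All entries sum to $0$, so the outside carries at most half of $\|w\|_1$.

\textbf{Part (b).} By passing to complements we may assume $\delta=k'-k\ge0$. Since $|S\cap S'|\le k$,
\[
\ip{u_S}{u_{S'}}=\frac{|S\cap S'|-kk'/m}{g(k)g(k')}\le\sqrt{\frac k{k'}\cdot\frac{l'}l}.
\]
Using $1-\sqrt z\ge(1-z)/2$, we get
\[
1-\ip{u_S}{u_{S'}}\ge\frac12\max\Big\{\frac\delta{k'},\frac\delta{l'+\delta}\Big\}\ge\frac{\delta}{2(\kappa+\delta)}\ge\frac{\min\{\delta,\kappa\}}{4\kappa}.
\]
The left-hand side equals $|\ip w{u_{S'}}|$. This is at most $\|w\|_1/\sqrt\kappa$, because $a',b'\le1/\sqrt\kappa$.

\textbf{Part (c).} Tildes denote quantities after the deletion. Put $\rho=p/(p-1)$. If $x\in S$, then $k$ and $m$ drop by one, so $\tilde a/a\in[1,\rho]$ and $\tilde b/b\in[1/\rho,1]$. The only positive entry of $u_S-\tilde u_S$ is then the one at $x$, and all entries sum to $0$. Hence
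\begin{equation}\label{eq:onepoint}
\|u_S-\tilde u_S\|_1=2|(u_S)_x|.
\end{equation}
By passing to the complement, this also holds for $x\notin S$. Moreover, $|w_x|\le\|w\|_1/p$, since $w$ is constant on atoms.

If $x\in S\triangle S'$, then $(u_S)_x$ and $(u_{S'})_x$ have opposite signs. Thus \eqref{eq:onepoint} gives $\|w-\tilde w\|_1\le2|w_x|\le\frac2p\|w\|_1$.

Otherwise we may assume $x\in S\cap S'$. Then $k'-k$, $l$ and $l'$ do not change. By \eqref{eq:values}, every entry other than $w_x$ is multiplied by a factor in $[1/\rho,\rho^2]$. Therefore $\|w-\tilde w\|_1\le|w_x|+(\rho^2-1)\|w\|_1$, and $\rho^2-1\le6/p$ for $p\ge2$.
\end{proof}

Consider an inner node of $T(Q)$ with point set $X$, split $S$ and margin $t$. Put $K=7D/t\ge14$. We call $x\in X$ \emph{exposed} at this node if, for some candidate $S'\ne S$, the atom of $x$ has fewer than $K$ points.

\begin{proposition}\label{prop:exposed}
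At most $4dK$ points are exposed at the node. If $x\in X$ is not exposed, then $S\setminus\{x\}$ is the unique best candidate on $X\setminus\{x\}$, and its margin is at least $t/3$.
\end{proposition}
\begin{proof}[Proof of \Cref{prop:exposed}]
An atom is the intersection of $S$ or $X\setminus S$ with a set $\{v\le\theta\}$ or $\{v>\theta\}$. The atoms therefore form at most $4d$ chains under inclusion. In each chain, the members with fewer than $K$ points cover fewer than $K$ points.

Let $x$ not be exposed. Taking $S'=X\setminus S$ shows that the side of $x$ has at least $K$ points, so $S\setminus\{x\}$ is a candidate. Every other candidate on $X\setminus\{x\}$ is $S'\setminus\{x\}$ for a candidate $S'\ne S$ on $X$. By \eqref{eq:spread} and \Cref{prop:geo}(c),
\[
\ip y{\tilde w}\ge\Big(t-\frac{7D}{2K}\Big)\|w\|_1=\frac t2\|w\|_1,\qquad\|\tilde w\|_1\le\Big(1+\frac7K\Big)\|w\|_1\le\frac32\|w\|_1.\qedhere
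\]
\end{proof}

\begin{proposition}\label{prop:scan}
On $m$ points, \textsc{Scan}$(\lambda)$ takes time $\Ot(dm)$. If $\lambda$ is the maximum score and the best split has margin $t>0$, it also takes time $\Ot(d(\sqrt m+D/t))$.
\end{proposition}
\begin{proof}[Proof of \Cref{prop:scan}]
The first bound is immediate. For the second, we bound the total length of the flagged blocks of one variable.

Let $k$ be a position that causes its block to be flagged, and let $\kappa=\min\{k,m-k\}$. There is an integer $j\ge1$ such that, throughout the block, the distance to $\{0,m\}$ lies in $[j^2,(j+1)^2]$. The block has length at most $3j$, and $j/\sqrt2\le\ell\le g\le2j$ on it. Since $g''=-1/(4g^3)$, the error of linear interpolation satisfies
\[
g-\ell\le\frac{(3j)^2}{8}\cdot\frac1{4(j/\sqrt2)^3}\le\frac{0.8}j .
\]

Let $S'$ be the split at position $k$ with score $|c_k|/g(k)$. We have $\lambda\ell(k)\le|c_k|\le Dg(k)^2$ and $\sqrt\kappa\le2j$. Hence
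\[
\lambda-\ip y{u_{S'}}\le\lambda\,\frac{g(k)-\ell(k)}{g(k)}\le D\,\frac{g(k)}{\ell(k)}\,\big(g(k)-\ell(k)\big)\le\frac{5D}{\sqrt\kappa}.
\]
Let $S$ be the best split. The definition of the margin and \Cref{prop:geo}(b) give
\[
\min\big\{\big||S|-|S'|\big|,\kappa\big\}\le20D/t,
\]
which is also true if $S'=S$. So $k$ is within $20D/t$ of one of $0$, $|S|$, $m-|S|$ and $m$. Blocks have length $\mathcal O(\sqrt m)$, so the flagged ones have total length $\mathcal O(\sqrt m+D/t)$.
\end{proof}

\subsection{Small Margins Are Rare}
Let $Q$ be $(R,\sigma)$-smoothed. We bound the Gaussian surface area of the set of response vectors at which the tree changes. Bounding surface area by integration by parts is a known method. Related arguments appear for geometric influences \cite{kms} and for the degrees of freedom of discontinuous estimators \cite{mikkelsen}, and Nazarov \cite{nazarov} bounds the area for a single polytope.

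The difficulty here is that the boundary terms of the ancestors of a node can have the wrong sign. Estimating them by their absolute values loses a constant factor at every level, which gives a bound exponential in $h$. We avoid this by integrating the vector of \emph{ranks} that the tree assigns to the points. For this vector every boundary term is nonnegative.

Consider the finitely many hyperplanes $(u_S-u_{S'})^\perp$ in $\mathbb R^Q$, for all $X\subseteq Q$ and all splits $S\neq S'$ of $X$. They cut $\mathbb R^Q$ into open \emph{chambers}. A \emph{facet} is a relatively open face of dimension $n-1$. It lies in exactly one of the hyperplanes and separates two chambers. On each chamber, the addresses and point sets of all nodes are constant. We call a facet \emph{active} if they differ between its two chambers.

For an active facet $F$, there is a node at which the two trees choose different splits $S,S'$ and above which they agree. The facet lies in $w^\perp$ for $w=u_S-u_{S'}$. This node is unique: two such nodes would have disjoint point sets, so their normals could not be parallel. We write $m_F$ for its number of points and $\nu_F=w/\|w\|_2$. Let $\varphi$ be the density of $y$, and let $\varphi(F)$ be its surface integral over $F$.

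There are at most $2dn$ nonempty subsets of $Q$ of the form $\{v\le\theta\}$ or $\{v>\theta\}$, and $Q$ is one of them. So at most $(2dn)^{h+1}$ triples $(X,S,S')$ can ever occur as an inner node with two candidates. We call these triples, and their splits, \emph{possible}. Put
\[
L=(h+4)\ln(2dn).
\]

\begin{proposition}\label{prop:surface}
$\displaystyle\sum_{F\text{ active}}m_F\,\|\nu_F\|_1\,\varphi(F)\le\frac{h^2n^{3/2}\sqrt{2L}}{\sigma}$.
\end{proposition}
\begin{proof}[Proof of \Cref{prop:surface}]
Fix $j\in\{0,\dots,h-1\}$. We bound the contribution of the facets whose node has depth $j$. Define
\begin{equation}\label{eq:rank}
r(y)=\sum\frac{|X|}2\Big(\one_S-\frac{|S|}{|X|}\one_X\Big),
\end{equation}
where the sum runs over the inner nodes of depth at most $j$, with point set $X$ and split $S$. This vector is constant on chambers.

\textbf{Ranks.} Consider an inner node of depth at most $j$ with $m$ points and a split $S$ of size $k$. Let $r_X$ be the part of \eqref{eq:rank} that comes from this node and its descendants. Cut the tree off at depth $j+1$. Arrange the points of $X$ on the positions $-\frac{m-1}2,\dots,\frac{m-1}2$ so that the child $-$ always precedes the child $+$.

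Then $r_X$ assigns to each point the mean position of its leaf in the cut tree. This follows by induction, because $S$ has mean position $(m-k)/2$, its complement has mean position $-k/2$, and these are the two values of the node's own term.

In particular, $r_X$ is an average of permutations of the positions. For every split $P$ of $X$ we thus have
\begin{equation}\label{eq:rearr}
\ip{u_P}{r_X}=\frac{\ip{\one_P}{r_X}}{g(|P|)}\le\frac{|P|(m-|P|)}{2g(|P|)}.
\end{equation}
Equality holds for $P=S$, which occupies the top positions. The right-hand side does not depend on the tree.

\textbf{Jumps.} Let $r$ and $r'$ be the values of \eqref{eq:rank} on the two sides of an active facet, where $S$ and $S'$ are chosen respectively. If the node of the facet is deeper than $j$, then $r=r'$. Otherwise $r-r'=r_X-r_X'$, and \eqref{eq:rearr} yields
\[
\ip{r-r'}{w}=\ip{u_S}{r_X-r'_X}+\ip{u_{S'}}{r'_X-r_X}\ge0 .
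\]
If the depth is exactly $j$, only the node's own term differs. Then \Cref{prop:geo}(a) gives
\[
\ip{r-r'}w=\frac{m_F}2\ip{\one_S-\one_{S'}}w\ge\frac{m_F}4\|w\|_1 .
\]

\textbf{Integration by parts.} We have $\nabla\varphi(y)=-\varphi(y)(y-f)/\sigma^2$. Apply the divergence theorem to $\varphi r$ on each chamber and add the results. Since $\nu_F$ points into the chamber where $S$ is chosen,
\[
\frac1\sigma\,\E\ip\xi{r(y)}=\sum_{F\text{ active}}\ip{r-r'}{\nu_F}\,\varphi(F)\ge\frac14\sum_{F\text{ of depth }j}m_F\|\nu_F\|_1\varphi(F).
\]

It remains to bound the left-hand side. Let $M\ge0$ be the maximum of $\ip\xi{u_S}$ over all possible splits, or $0$ if there is none. As a maximum of at most $e^L$ standard Gaussians, it has $\E M\le\sqrt{2L}$. The term of a node in \eqref{eq:rank} equals $\frac m2g(k)u_S$, and $g(k)\le\sqrt m/2$. The nodes of one level are disjoint. Hence $\ip\xi{r(y)}\le\frac14hn^{3/2}M$. Summing over the $h$ values of $j$ proves the claim.
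\end{proof}

For $x\in Q$, let $t(x)$ be the smallest margin among the inner nodes of $T(Q)$ that contain $x$. If there is no such node, $t(x)=\infty$.

\begin{proposition}\label{prop:tube}
For every $\eta>0$,
\[
\frac1n\sum_{x\in Q}P\big(t(x)\le\eta\big)\le\frac{8h^2\sqrt{2nL}}\sigma\,\eta+n^{-3}.
\]
\end{proposition}
\begin{proof}[Proof of \Cref{prop:tube}]
We may assume $\eta\le\sigma/\sqrt{2nL}$, since otherwise the bound exceeds $1$.

A \emph{configuration} $c$ consists of the address of an inner node, a choice of candidate at each of its ancestors, and two candidates $S\ne S'$ on the resulting point set $X$. Put $w=u_S-u_{S'}$ and $\nu_c=w/\|w\|_2$. Let $s_c\in\{-1,0,1\}^Q$ be the sign vector of $w$, and let $m_c=|X|$. The \emph{constraints} of $c$ are the linear inequalities stating that $S$ and the choices at the ancestors have maximum score at their nodes. Let $F_c$ be the set of vectors in $w^\perp$ that satisfy all constraints.

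\textbf{Each facet is used at most twice.} Apart from the comparison of $S$ with $S'$, no constraint has a normal parallel to $w$. At the node itself, this holds because three distinct unit vectors are not collinear. For a constraint with normal $u_P-u_{P'}$ at an ancestor with chosen split $P$, we have $\ip{u_P-u_{P'}}{u_P}>0$. In contrast, $\ip w{u_P}=0$, because $u_P$ is constant on $X$.

Up to a set of surface measure zero, $F_c$ is therefore a union of facets on which all other constraints are strict. On both sides of such a facet the learner makes the prescribed choices at the ancestors. It chooses $S$ on one side and $S'$ on the other. So the facet is active, and it determines $c$ up to exchanging $S$ and $S'$. Thus
\begin{equation}\label{eq:twice}
\sum_cm_c\|\nu_c\|_1\varphi(F_c)\le2\sum_{F\text{ active}}m_F\|\nu_F\|_1\varphi(F).
\end{equation}

\textbf{Small margins lie near facets.} Suppose $t(x)\le\eta$. Take a node on the path of $x$ and a candidate $S'$ that attain $t(x)$, and let $c$ be the corresponding configuration. The vector $z=y-t(x)s_c$ lies in $w^\perp$. It satisfies all constraints, because $\|z-y\|_\infty\le t(x)$ and no ancestor has a smaller margin. Hence $y\in F_c+[0,\eta]s_c$, and
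\begin{equation}\label{eq:cover}
|\{x:t(x)\le\eta\}|\le\sum_cm_c\,\one\big[y\in F_c+[0,\eta]s_c\big].
\end{equation}

\textbf{Volume.} Let $G$ be the event that $|\ip\xi{s_c}|\le\sqrt{2nL}$ for all $c$. The vector $s_c$ depends only on a possible triple. So $G$ fails with probability at most $2(2dn)^{h+1}e^{-L}\le n^{-3}$. If $y=z+\tau s_c$ lies in $G$ and $0\le\tau\le\eta$, then
\[
\frac{\varphi(y)}{\varphi(z)}=\exp\Big(-\frac{\tau\ip\xi{s_c}}\sigma+\frac{\tau^2\|s_c\|_2^2}{2\sigma^2}\Big)\le e^{5/4}<4 .
\]
The map $(z,\tau)\mapsto z+\tau s_c$ on $w^\perp\times\mathbb R$ has Jacobian $\ip{s_c}{\nu_c}=\|\nu_c\|_1$. Therefore
\[
P\big(G\text{ and }y\in F_c+[0,\eta]s_c\big)\le4\eta\,\|\nu_c\|_1\varphi(F_c).
\]
Together with \eqref{eq:twice}, \eqref{eq:cover} and \Cref{prop:surface}, this proves the claim.
\end{proof}

\subsection{Expected Update Time}
We now combine the preceding bounds.

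\begin{theorem}\label{th:time}
Let $Q$ be an $(R,\sigma)$-smoothed dataset with $n$ points, and let $x\in Q$ be uniformly random and independent of $\xi$. Removing $x$ from $T(Q)$ with \textsc{UnlearnCART} takes expected time
\[
\Ot\Big(d^2h^{9/2}\Big(1+\frac R\sigma\Big)\sqrt n\Big).
\]
The same holds for inserting $x$ into $T(Q\setminus\{x\})$.
\end{theorem}
\begin{proof}[Proof of \Cref{th:time}]
Lines 1 and 2 take time $\Ot(dh)$, and revising a leaf that stays a leaf takes $\Ot(d)$. For both kinds of update we follow the path of $x$ in the larger tree $T(Q)$. For an inner node with point set $X$, split $S$ and margin $t$, put $q_X=\min\{n,D/t\}$.

\textbf{Case 1: $x$ is exposed neither at the node nor above it.} By \Cref{prop:exposed} and induction along the path, the node with the same address in $T(Q\setminus\{x\})$ has point set $X\setminus\{x\}$, split $S\setminus\{x\}$ and margin at least $t/3$.

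On removal, the old test thus induces the new best split. On insertion, the old test induces a candidate $S'$ on $X$ with $S'\setminus\{x\}=S\setminus\{x\}$. If $S'\ne S$, then $\{x\}$ would be an atom and $x$ would be exposed. So again the old test induces the new best split.

In both directions the node is not retrained, and $\lambda$ is the maximum score. By \Cref{prop:scan}, the node costs $\Ot(d(\sqrt n+q_X))$. If this case applies to the whole path, its last node is a leaf in both trees, since constant variables stay constant when $x$ is deleted.

\textbf{Case 2: the node is the first one at which $x$ is exposed.} The remaining work consists of at most $h+1$ revisions and one retraining, all on subsets of $X$. It costs $\Ot(dh|X|)$. By \Cref{prop:exposed}, at most $28dq_X$ points are exposed at the node.

\textbf{Averaging.} Up to logarithmic factors, the mean cost over $x$ is at most
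\[
dh\sqrt n+\frac{d^2h}n\sum_X|X|\,q_X\le dh\sqrt n+d^2h^2\cdot\frac1n\sum_{x\in Q}\min\Big\{n,\frac D{t(x)}\Big\},
\]
where the first sum runs over the inner nodes. With probability at least $1-2n^{-2}$ we have $D\le D_0=R+2\sigma\sqrt{6\ln n}$. By \Cref{prop:tube}, the expectation of the last average is at most
\[
\mathcal O(1)+\int_1^n\frac1n\sum_{x\in Q}P\Big(t(x)\le\frac{D_0}\tau\Big)d\tau=\mathcal O\Big(\frac{D_0}\sigma h^2\sqrt{nL}\,\ln n\Big).
\]
Since $L=\Ot(h)$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:seq}
Let $B(n)$ be the bound in \Cref{th:time}.
\begin{enumerate}
\item[(a)] If the points of a smoothed dataset are removed, or inserted, in uniformly random order, an update at size $n$ takes expected time $B(n)$.
\item[(b)] Let the points be i.i.d., each response being a signal in a fixed interval of length $R$ plus independent $N(0,\sigma^2)$ noise. Then an update at size $n$ takes expected time $B(n)$ in every sequence of insertions and removals chosen independently of the data.
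\item[(c)] All $n$ leave-one-out predictions on a smoothed dataset can be computed exactly in expected time $\mathcal O(nB(n))$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of \Cref{cor:seq}]
By \Cref{th:exact}, the tree before each update depends only on the current data and the seed. In (a), the updated point is uniform in the larger of the two datasets. In (b), the cost bound in the proof of \Cref{th:time} has the same expectation for every point, by exchangeability. For (c), remove each point, predict its response and insert it again. The total cost is $n$ times the mean cost.
\end{proof}

The bounds apply tree by tree to a random forest in which each tree receives each point independently with a fixed probability. These choices then become part of the seed.

\subsection{A Lower Bound}
Finally, we show that the tree itself can change almost as fast as \Cref{th:time} allows. This bounds the time of every method that edits one explicit copy of the model. It is not a lower bound for implicit representations.

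\begin{theorem}\label{th:lower}
For infinitely many $n$ and every $\sigma\in(0,1]$, there is a $(4,\sigma)$-smoothed dataset $Q$ with $n$ points and $d,h=\mathcal O(\log n)$ such that the following holds for CART. For uniformly random $x$, the expected number of nodes of $T(Q\setminus\{x\})$ that test a variable not used in $T(Q)$ is
\[
\Omega\big(\min\{n,\sqrt n/\sigma\}/\log^7n\big).
\]
\end{theorem}
\begin{proof}[Proof of \Cref{th:lower}]
Let $h$ be large and $s=\lceil6\log_2h\rceil$. The points are the pairs $(z,\omega)\in\mathbb F_2^h\times\mathbb F_2^s$, so $n=2^{h+s}$. Let $\gamma_1,\dots,\gamma_h$ be distinct nonzero linear forms in $\omega$, and let $\gamma_0=0$. The $2h$ variables and the signal are
\[
A_j=(-1)^{z_j},\qquad B_j=(-1)^{z_j+\gamma_j+\gamma_{j-1}},\qquad f=\frac1{h^2}\sum_{j=1}^hj\,(A_1\cdots A_j+B_1\cdots B_j).
\]
We have $|f|\le2$ and $B_1\cdots B_j=(-1)^{z_1+\dots+z_j+\gamma_j}$. The substitution $z_j\mapsto z_j+\gamma_j+\gamma_{j-1}$ exchanges the $A$'s with the $B$'s and preserves $f$.

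\textbf{The root determines all variables.} Fix the values of $A_1,\dots,A_{j-1}$, where $1\le j\le h$. This leaves $m\ge h^6$ points. On them, every nonconstant variable is a character up to sign. Without noise, its better test has score $\sqrt m$ times the absolute value of its Fourier coefficient in $f$.

This absolute value is $j/h^2$ for $A_j$ and $0$ for $A_i$ with $i>j$. The character $B_i$ has a nontrivial $\omega$-part, so it matches no product of $A$'s and at most one product $B_1\cdots B_l$. Comparing the $z$-parts, a match requires $l<j$ or $i=l=j$. The second case forces $\gamma_{j-1}=0$, that is, $j=1$.

Thus, for $j\ge2$, the better test on $A_j$ leads by at least $\sqrt m/h^2\ge h$. The same holds with $A$ and $B$ exchanged. At the root, the splits $\{A_1=1\}$ and $\{B_1=1\}$ tie, and they lead all others by at least $h$.

With probability $1-n^{-3}$, the noise changes all these scores by $\mathcal O(\sqrt h)$, and $D=\mathcal O(\sqrt h)$. By \eqref{eq:spread} and \eqref{eq:onepoint}, deleting one point changes each of them by at most $D/\sqrt m$. In this event, each of $T(Q)$ and $T(Q\setminus\{x\})$ has $2^h-1$ inner nodes and uses either only $A$'s or only $B$'s.

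\textbf{The root changes often.} Call $x$ \emph{good} if $A_1(x)=1$, $B_1(x)=-1$ and $f_x\ge2/h$. One eighth of the points have $z_1=0$, $\gamma_1=1$ and $\gamma_h=0$. Among these, the term $j=h$ of $f$ is $\pm2/h$ with a uniform sign that is independent of the other terms. The sum of the other terms changes sign when $z_2$ is flipped. Hence at least $n/32$ points are good.

Let $U$ be the sum of the responses over $\{A_1=1\}$ minus their sum over $\{B_1=1\}$. The signal cancels, so $U$ is $\sigma$ times a signed sum of $n/2$ entries of $\xi$. In $T(Q)$, the variable $A_1$ beats $B_1$ if $U>0$. After a good point $x$ is deleted, the difference of the two scores is a positive multiple of $U-y_x+\bar y$, where $\bar y$ is the mean of the remaining responses. We have $\bar y<1/h$ with probability $1-n^{-3}$.

Outside the two exceptional events, the root therefore changes whenever $\xi_x\in[0,1]$ and $0<U<1/h$. Given $\xi_x$, the variable $U$ is Gaussian with mean $\sigma\xi_x$ and variance $\sigma^2(n/2-1)$. So the root changes with probability $\Omega(\min\{1,1/(h\sigma\sqrt n)\})$. Multiplying by $2^h-1=\Omega(n/h^6)$ proves the theorem.
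\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
A greedy regression tree does not have to be randomized or approximated to allow fast data removal. Revising the splits on one path gives the retrained tree on every input. For smoothed responses and polylogarithmic depth and dimension, the expected cost is $\Ot((1+R/\sigma)\sqrt n)$. In general, no method that edits the explicit tree improves on the dependence on $n$ and $\sigma$ by more than logarithmic factors, as long as this bound is below $n$.

The runtime guarantee does not cover plain classification. For binary labels the Gini criterion selects the same splits as squared error, so \textsc{UnlearnCART} is still exact. However, \Cref{prop:tube} needs continuous noise. Adding Gaussian noise to the labels makes \Cref{th:time} applicable but changes the learner. We do not know whether random label flips suffice.

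We also assumed that the requests do not depend on the noise. A user who inspects the model and removes exposed points still receives the correct tree, but our time bound does not apply. Finally, we have not optimized the powers of $d$ and $h$, and we have not evaluated the algorithm experimentally.

\end{document}
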